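# A short proof of asymptotic normality at interior points for the wavelet estimator in regression with mixing error curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Lin and Yin stated a central limit theorem for the linear wavelet estimator of a regression function observed on repeated curves with φ-mixing or ρ-mixing errors. We give a short, self-contained proof at every interior point of the design interval. We keep their stationarity, second-moment, smoothness and sampling assumptions, or weaker ones, and relax the mixing rate to $\sum\varphi^{1/2}(r)<\infty$ or $\sum\rho(r)<\infty$. The triangle inequality reduces the estimator to a sample mean, and two telescoping sums give the normal limit of that mean. No limit theorem for dependent variables and no wavelet approximation theorem is quoted. An example shows that the statement fails at one endpoint at least, so the restriction to interior points cannot be dropped.

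**Keywords:** repeated measurements; wavelet estimator; asymptotic normality; φ-mixing; ρ-mixing

## 1 Introduction

Suppose that $m$ curves are recorded at fixed points $x_1\le\dots\le x_n$ of $\mathcal I=[0,1]$, according to the model

$$Y^{(j)}(x_i)=g(x_i)+e^{(j)}(x_i),\qquad 1\le j\le m,\quad 1\le i\le n. \tag{1.1}$$

The function $g$ is to be estimated. The errors $e^{(j)}(\cdot)$ are centered processes on $\mathcal I$, and different curves may be dependent.

Hart and Wehrly [1] treated kernel estimators for uncorrelated curves, and Fraiman and Pérez Iribarren [2] treated locally weighted averages for weakly dependent curves. Zhou, Lin and Yin [3] applied the wavelet estimator of Antoniadis *et al.* [4] to (1.1). Their Theorem 2.5, which we take as their main theorem, asserts asymptotic normality at the rate $m^{1/2}$. Its proof expands a covariance over pairs of design points, separates near pairs from distant ones, and interpolates between two bounds. It also quotes an approximation theorem from [4], moment inequalities of Shao, and the central limit theorems of Ibragimov [5, 6].

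We prove the theorem at every interior point without these tools. As in [3], the estimator is compared with the sample mean at the point of estimation. Two observations then shorten the argument.

First, we sum over the curves before summing over the design points. The comparison becomes one application of the triangle inequality. Berger *et al.* [7] use this order of summation for independent curves, and Forzani *et al.* [8] give related comparisons between sampled and fully observed curves.

Second, we telescope the exponential of a past sum from the left and that of a future sum from the right. This bounds their covariance even when the two sums are adjacent. The normal limit then follows from blocks of fixed length, with no gaps, truncation or martingales. Blocks of fixed length are Newman's method for associated variables [9]; see also Arab and Oliveira [10]. Withers [11] measured dependence through covariances of exponentials. Telescoping is itself a standard device, and our point is that its two-sided form makes Newman's method available under summable maximal correlations.

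The remaining ingredients are classical, and we include their short proofs. Lemma 3.1 is an inequality found in [5], with its usual proof. Polynomial reproduction by wavelet kernels is in Meyer [12], and we obtain it by the expansion at a dyadic point used in Daubechies [13, Section 5.5]. For uniform approximation rates in Sobolev spaces, see Walter [14] and Kelly *et al.* [15].

We now fix the mixing coefficients. Let $\mathcal F_a^b=\sigma(e^{(j)}(t):a\le j\le b,\ t\in\mathcal I)$. For $r\ge1$, put

$$\varphi(r)=\sup\big\{|P(G\mid F)-P(G)|:\ j\ge1,\ F\in\mathcal F_1^j,\ P(F)>0,\ G\in\mathcal F_{j+r}^\infty\big\}.$$

Let $\rho(r)$ be the least nonnegative number such that

$$|\operatorname{Cov}(U,W)|\le\rho(r)\sqrt{\operatorname{Var}U\operatorname{Var}W}$$

for all $j\ge 1$ and all real $U\in L^2(\mathcal F_1^j)$, $W\in L^2(\mathcal F_{j+r}^\infty)$.

Section 2 contains the estimator and the statements, Section 3 the proofs, and Section 4 a comparison with earlier arguments.

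## 2 Estimator and main results

Let $\phi$ be a real orthonormal scaling function. Thus the translates $\phi(\cdot-l)$, $l\in\mathbb Z$, are orthonormal in $L^2(\mathbb R)$, and the closed spans $V_k$ of $\{\phi(2^k\cdot-l)\}_{l\in\mathbb Z}$ increase with $k\in\mathbb Z$. The orthogonal projection onto $V_k$ has kernel

$$E_k(y,s)=2^k\sum_{l\in\mathbb Z}\phi(2^ky-l)\phi(2^ks-l).$$

Choose $0=s_0\le\dots\le s_n=1$ with $x_i\in A_i=[s_{i-1},s_i]$. These points and the design may depend on $n$. At resolution $k\ge1$, the estimator is

$$\hat g_{m,n}(y)=\sum_{i=1}^n w_i(y)\,\frac1m\sum_{j=1}^mY^{(j)}(x_i),\qquad w_i(y)=\int_{A_i}E_k(y,s)\,ds. \tag{2.1}$$

We write $\|U\|=(\mathbb E|U|^2)^{1/2}$ and $\mathrm i=\sqrt{-1}$. The letter $C$ stands for constants independent of $m,n,k$ and $y$. The following assumptions will be used.

- **B1.** (i) $\mathbb Ee^{(j)}(t)=0$ and $\|e^{(j)}(t)\|^2\le K<\infty$ for all $j$ and $t$.
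  (ii) $\sum_r\varphi^{1/2}(r)<\infty$ or $\sum_r\rho(r)<\infty$.
- **B2.** At the point $x$ under study, $\{e^{(j)}(x),j\ge1\}$ is strictly stationary, and
$$\eta(\delta):=\sup_{j\ge1}\ \sup_{t\in\mathcal I,\,|t-x|\le\delta}\|e^{(j)}(t)-e^{(j)}(x)\|^2\to0\quad\text{as }\delta\to0.$$
- **B3.** For some $\gamma>0$, $|g(s)-g(t)|\le C|s-t|^\gamma$ on $\mathcal I$. Moreover, $g$ extends to a function in the Sobolev space $H^\upsilon(\mathbb R)$, with $\upsilon>1/2$.
- **B4.** $\phi$ has compact support and is of class $C^{q-1}$, for an integer $q>\upsilon$.
- **B5.** $\Delta_n:=\max_i(s_i-s_{i-1})\le C/n$.
- **B6.** As $m\to\infty$, the integers $n$ and $k$ vary so that $mn^{-2\gamma}\to0$ and $m2^{-(2\upsilon-1)k}\to0$.

**Remark 2.1** The hypotheses of [3, Theorem 2.5] imply B1–B6. Its condition (A2)(iv) requires $\sum\varphi^{(1-a)/2}(r)<\infty$ or $\sum\rho^{1-a}(r)<\infty$ for some $0<a<1$, which gives B1(ii). Its condition (A6) makes $\phi$ compactly supported and $q$-regular, which gives B4. Its condition (A8) requires $mn^{-2\gamma}\to0$ and $n^{2\gamma}=O(2^{(2\upsilon-1)k})$, which gives B6. The other conditions are assumed there directly.

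**Remark 2.2** Mixing refers to the sequence of curves. This is the meaning given in Sections 1 and 4 of [3]. It is also the one used in the proofs there, which apply covariance inequalities to errors at different points of $\mathcal I$.

Fix $L$ such that $\phi$ vanishes outside $[-L/2,L/2]$, and put

$$\mathcal I_k=\{y:L2^{-k}\le y\le1-L2^{-k}\},\qquad R_m=1+2\sum_{r=1}^m\rho(r).$$

Every point of $(0,1)$ lies in $\mathcal I_k$ for all large $k$.

**Theorem 2.1** *Under* B1(i) *and* B3–B5,

(a) $|\mathbb E\hat g_{m,n}(y)-g(y)|\le C\big(n^{-\gamma}+2^{-k(\upsilon-1/2)}\big)$ *for* $y\in\mathcal I_k$;

(b) $\operatorname{Var}\hat g_{m,n}(y)\le CR_m/m$ *for* $y\in\mathcal I$.

**Theorem 2.2** *Let* $0<x<1$ *and assume* B1–B6. *Then the series*

$$\sigma^2=\mathbb E\big(e^{(1)}(x)\big)^2+2\sum_{r=1}^\infty\mathbb E\big(e^{(1)}(x)e^{(1+r)}(x)\big)$$

*converges absolutely,* $\sigma^2\ge0$, *and*

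$$m^{1/2}\big(\hat g_{m,n}(x)-g(x)\big)\xrightarrow{d}N(0,\sigma^2).$$

*Here* $N(0,0)$ *is the point mass at zero.*

The statement in [3] does not exclude $x=0$ and $x=1$. The next example shows that it needs this correction.

**Proposition 2.3** *Assume* B4. *Let* $g=0$ *and* $e^{(j)}(t)=\xi_j$ *for all* $t$, *where the* $\xi_j$ *are independent standard normal variables. There is a number* $\theta$, *depending only on* $\phi$, *such that for* $2^k\ge L$,

$$m^{1/2}\hat g_{m,n}(0)\sim N(0,\theta^2),\qquad m^{1/2}\hat g_{m,n}(1)\sim N\big(0,(1-\theta)^2\big).$$

*Since* $\sigma^2=1$, *the conclusion of Theorem 2.2 fails at one endpoint at least.*

This $g$ and these errors meet all the conditions imposed on them in [3, Theorem 2.5].

## 3 Proofs of the main results

We begin with three lemmas. The first reduces φ-mixing to ρ-mixing.

**Lemma 3.1** $\rho(r)\le2\varphi^{1/2}(r)$. *In particular,* B1(ii) *implies* $\sum_r\rho(r)<\infty$.

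*Proof* Let $U=\sum_a u_a1_{F_a}$ and $W=\sum_b v_b1_{G_b}$, for finite partitions $\{F_a\}\subset\mathcal F_1^j$ and $\{G_b\}\subset\mathcal F_{j+r}^\infty$. Put $d_{ab}=P(F_a\cap G_b)-P(F_a)P(G_b)$. Grouping the terms by sign gives $\sum_b|d_{ab}|\le2\varphi(r)P(F_a)$. Also $\sum_a|d_{ab}|\le2P(G_b)$. By the Cauchy–Schwarz inequality,

$$|\operatorname{Cov}(U,W)|^2\le\Big(\sum_{a,b}u_a^2|d_{ab}|\Big)\Big(\sum_{a,b}v_b^2|d_{ab}|\Big)\le4\varphi(r)\|U\|^2\|W\|^2.$$

Extend this to $L^2$ by density and apply it to centered variables. □

The second lemma is Ibragimov's theorem in the case of summable coefficients.

**Lemma 3.2** *Assume* B1, *and let* $X_j=e^{(j)}(x)$ *be strictly stationary. Put* $S_m=X_1+\dots+X_m$. *Then the series* $\sigma^2$ *converges absolutely,* $\sigma^2\ge 0$, *and* $m^{-1/2}S_m\xrightarrow{d}N(0,\sigma^2)$.

*Proof* By Lemma 3.1 and dominated convergence,

$$\varepsilon_p:=\sum_{r\ge1}\min(r/p,1)\,\rho(r)\to0\qquad(p\to\infty).$$

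Since $|\mathbb EX_1X_{1+r}|\le K\rho(r)$, the series $\sigma^2$ converges absolutely, and

$$0\le v_p:=\frac{\mathbb ES_p^2}{p}=\mathbb EX_1^2+2\sum_{r=1}^{p-1}\Big(1-\frac rp\Big)\mathbb EX_1X_{1+r}\to\sigma^2.$$

Let $S_0=0$ and $f_a(t)=\mathbb E\exp(\mathrm itS_a)$. For integers $a\ge0$ and $p\ge1$, telescope in opposite directions:

$$\begin{aligned}
\exp(\mathrm itS_a)&=1+\sum_{j=1}^aU_j,& U_j&=\exp(\mathrm itS_{j-1})\big(\exp(\mathrm itX_j)-1\big),\\
\exp\big(\mathrm it(S_{a+p}-S_a)\big)&=1+\sum_{l=a+1}^{a+p}W_l,& W_l&=\big(\exp(\mathrm itX_l)-1\big)\exp\big(\mathrm it(S_{a+p}-S_l)\big).
\end{aligned}$$

The variable $U_j$ is $\mathcal F_1^j$-measurable and $W_l$ is $\mathcal F_l^\infty$-measurable. Both have norm at most $|t|K^{1/2}$. The definition of $\rho$, applied to real and imaginary parts, therefore gives

$$|\mathbb E(U_jW_l)-\mathbb EU_j\,\mathbb EW_l|\le2Kt^2\rho(l-j).$$

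At most $\min(r,p)$ of the pairs $(j,l)$ have $l-j=r$. Summing over the pairs and using stationarity, we obtain

$$|f_{a+p}(t)-f_a(t)f_p(t)|\le2Kt^2p\,\varepsilon_p. \tag{3.1}$$

Fix $p$ and $u\in\mathbb R$. Write $m=Np+b$ with $0\le b<p$, and take $t=um^{-1/2}$. Since $|f_p|\le1$, applying (3.1) $N$ times gives

$$|f_m(t)-f_b(t)f_p(t)^N|\le2Ku^2\varepsilon_p.$$

As $m\to\infty$, we have $f_b(t)\to1$ uniformly in $b<p$, and $f_p(t)=1-pv_pu^2/(2m)+o(1/m)$. Hence

$$\limsup_{m\to\infty}\big|f_m(um^{-1/2})-\exp(-v_pu^2/2)\big|\le2Ku^2\varepsilon_p.$$

Let $p\to\infty$ and apply Lévy's continuity theorem. □

We turn to the kernel. Since $\phi$ is bounded with compact support, $|E_k|\le C2^k$, and

$$E_k(y,s)=0\ \text{ if }|y-s|>L2^{-k},\qquad\int_{\mathbb R}|E_k(y,s)|\,ds\le M, \tag{3.2}$$

where $M$ depends only on $\phi$. Thus $P_kh(y)=\int_{\mathbb R}E_k(y,s)h(s)\,ds$ is defined for every continuous $h$, and $\sum_i|w_i(y)|\le M$.

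**Lemma 3.3** *Assume* B4.

(a) $P_k$ *fixes every polynomial of degree less than* $q$.

(b) *If* $g\in H^\upsilon(\mathbb R)$ *with* $\upsilon>1/2$, *its continuous version satisfies* $\sup_y|P_kg(y)-g(y)|\le C2^{-k(\upsilon-1/2)}$.

*Proof* (a) By scaling we may take $k=0$. Let $0\le r<q$, and suppose that $P_0$ fixes the polynomials of degree less than $r$. The function $\phi$ is not a polynomial, so $\phi^{(r)}(a)\ne0$ at some dyadic rational $a$.

For large $N$, the function $h_N(s)=\phi(a+2^{-N}s)$ is an integer translate of $\phi(2^{-N}\cdot)\in V_0$. Thus $P_0h_N=h_N$, at every point by continuity. Let $T_N$ be the Taylor polynomial of $h_N$ at $0$ of order $r-1$, with $T_N=0$ if $r=0$. Then $P_0$ fixes $2^{Nr}(h_N-T_N)$, which tends to $\phi^{(r)}(a)s^r/r!$ locally uniformly. By (3.2), $P_0$ fixes the limit, and the induction is complete.

(b) Fix $y$ and put

$$D(\omega)=\int_{\mathbb R}E_k(y,s)\exp\big(\mathrm i\omega(s-y)\big)\,ds-1.$$

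By (3.2), $|D|\le M+1$. Expanding the exponential to order $q-1$ and using (a) also gives $|D(\omega)|\le M|L2^{-k}\omega|^q/q!$.

By Fourier inversion, $g(s)=\int\exp(\mathrm i\omega s)G(\omega)\,d\omega$, where $\int|G|^2(1+\omega^2)^\upsilon\,d\omega<\infty$ and hence $G\in L^1$. Fubini's theorem gives $P_kg(y)-g(y)=\int\exp(\mathrm i\omega y)G(\omega)D(\omega)\,d\omega$. By the Cauchy–Schwarz inequality,

$$|P_kg(y)-g(y)|^2\le C\int_{\mathbb R}\frac{\min(1,|2^{-k}\omega|^{2q})}{|\omega|^{2\upsilon}}\,d\omega=C2^{-k(2\upsilon-1)}\int_{\mathbb R}\frac{\min(1,|z|^{2q})}{|z|^{2\upsilon}}\,dz.$$

The last integral is finite because $q>\upsilon>1/2$. □

For the theorems, put $Z_m(t)=m^{-1/2}\sum_{j=1}^me^{(j)}(t)$. Then (2.1) gives

$$m^{1/2}\big(\hat g_{m,n}(y)-\mathbb E\hat g_{m,n}(y)\big)=\sum_{i=1}^nw_i(y)Z_m(x_i). \tag{3.3}$$

For centered real variables $\zeta_j\in L^2(\mathcal F_j^j)$, expanding the square gives

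$$\Big\|m^{-1/2}\sum_{j=1}^m\zeta_j\Big\|^2\le R_m\max_{j\le m}\|\zeta_j\|^2. \tag{3.4}$$

*Proof of Theorem 2.1* If $y\in\mathcal I_k$, then $E_k(y,\cdot)$ vanishes outside $\mathcal I$. Therefore

$$|\mathbb E\hat g_{m,n}(y)-P_kg(y)|\le\sum_{i=1}^n\int_{A_i}|E_k(y,s)|\,|g(x_i)-g(s)|\,ds\le Cn^{-\gamma},$$

and Lemma 3.3(b) gives (a). By (3.4), $\|Z_m(t)\|^2\le KR_m$ for every $t$. The right side of (3.3) thus has norm at most $M(KR_m)^{1/2}$, which gives (b). □

*Proof of Theorem 2.2* By B6, $n,k\to\infty$, so we may assume that $x\in\mathcal I_k$. Then $\sum_iw_i(x)=P_k1(x)=1$. By (3.2), $w_i(x)=0$ unless $|x_i-x|\le\delta_m$, where $\delta_m=L2^{-k}+\Delta_n\to0$. Apply the triangle inequality, and then (3.4) with $\zeta_j=e^{(j)}(x_i)-e^{(j)}(x)$:

$$\Big\|\sum_iw_i(x)Z_m(x_i)-Z_m(x)\Big\|\le\sum_i|w_i(x)|\,\|Z_m(x_i)-Z_m(x)\|\le M\big(R_m\,\eta(\delta_m)\big)^{1/2}. \tag{3.5}$$

The right side tends to zero, since $R_m$ is bounded by Lemma 3.1. By Theorem 2.1(a) and B6, the bias at $x$ is $o(m^{-1/2})$. With (3.3), this shows that

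$$m^{1/2}\big(\hat g_{m,n}(x)-g(x)\big)-Z_m(x)\to0\quad\text{in }L^2.$$

Lemma 3.2 and Slutsky's lemma finish the proof. □

*Proof of Proposition 2.3* Put $\theta=\int_0^\infty E_0(0,s)\,ds$. We have $E_0(y+l,s+l)=E_0(y,s)$ for integers $l$, and $\int_{\mathbb R}E_0(0,s)\,ds=1$ by Lemma 3.3(a). For $2^k\ge L$, a change of variables and (3.2) give

$$\sum_iw_i(0)=\theta,\qquad\sum_iw_i(1)=\int_{-\infty}^0E_0(0,s)\,ds=1-\theta. \tag{3.6}$$

Here $Z_m(t)$ is one standard normal variable, the same for all $t$, so (3.3) gives the two distributions. The numbers $\theta^2$ and $(1-\theta)^2$ cannot both equal $1$. □

## 4 Conclusion and discussion

Theorem 2.2 gives the conclusion of [3, Theorem 2.5] at every interior point, for both kinds of mixing. Inequality (3.5) replaces the analysis of pairs of design points in [3]. It also removes the interpolation that required the exponent $1-a$ in the mixing rate.

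Inequality (3.1) replaces the quoted central limit theorems. With second moments only, the usual method of large and small blocks needs a Lindeberg condition for blocks of growing length. Gordin's method [16] needs a martingale approximation and a martingale central limit theorem. In Lemma 3.2 the block length stays fixed as $m\to\infty$, so the second-order expansion of one characteristic function is enough. The lemma does not reach Ibragimov's weaker condition $\sum_r\rho(2^r)<\infty$, but the theorem of [3] does not call for it.

Lemma 3.3 also closes a gap. For $\upsilon>3/2$, the bias bound in [3] is $O(n^{-\gamma}+2^{-k})$, and condition (A8) there does not make this $o(m^{-1/2})$. An example is $\gamma=1$, $\upsilon=5/2$, $n=m$ and $2^k\asymp m^{1/2}$. Theorem 2.1(a) covers every $\upsilon>1/2$, and so the whole range allowed by (A8).

Finally, replacing $\phi$ by $\phi(-\cdot)$ exchanges $\theta$ and $1-\theta$, so neither endpoint can be admitted in general. If $g=1$ on $\mathcal I$ and the errors are those of Proposition 2.3, then (3.6) shows that the two endpoint estimates tend to $\theta$ and $1-\theta$. The consistency statements of [3] therefore also need a restriction at the boundary. Under B1 and B3–B5, Theorem 2.1 gives mean square consistency uniformly on compact subsets of $(0,1)$ as $m,n,k\to\infty$. The almost sure statements of [3], its Theorems 2.3 and 2.4, play no part in the normal limit and are not reproved here.
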